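# How Many States Does a Free Lunch Cost? A Minimal-Order Study of No-Regret Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anticipatory replicator dynamics never earns less than standard replicator dynamics (RD), and in some environments it earns a higher long-run average reward. It obtains this "free lunch" by doubling the state dimension from $n-1$ to $2n-2$, where $n$ is the number of actions. This paper asks how many states are needed when the learner may be an arbitrary nonlinear state-space system. With $d\le n-2$ states, linear regret is unavoidable, and the optimal regret per unit time is $(n-1-d)/n$ up to a factor of four. With $n-1$ states, a no-regret learner that keeps every action in use must be an integrator followed by a gradient map, and it never earns more than the best fixed action. With $n$ states, a free lunch is available. One explicit learner of this order uniformly dominates RD and beats it on every nontrivial sinusoid. Another, whose gain grows with time, attains the largest possible average reward on every bounded uniformly continuous payoff. Finally, a no-regret learner with a linear state equation needs $2n-2$ states to beat RD on every nontrivial sinusoid, so anticipatory RD has minimal order in that class.

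**Index Terms.** Online learning, no-regret dynamics, replicator dynamics, performance dominance, minimal realization.

## I. Introduction

A continuous-time learning rule is a dynamical system whose input is a payoff vector and whose output is a mixed strategy. The standard no-regret rules, RD and more generally follow-the-regularized-leader (FTRL), integrate the payoffs and pass the result through the gradient of a potential [2]–[4].

The limitations of this architecture are well understood. Cheung and Piliouras [5] showed that FTRL is lossless. They also showed that the lossless rules whose state is the cumulative payoff are exactly the gradient rules. Gofer and Mansour [6] showed that potential-based rules of this kind have nonnegative regret on every sequence. Rules with other state equations, such as the Brown–von Neumann–Nash (BNN) and Smith dynamics, can outperform every fixed action, but examples show that they lose the regret guarantee [1], [7].

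Abdelraouf and Shamma [1] found that the two advantages can be combined. Anticipatory RD [8], which adds a low-pass filter to each payoff channel, uniformly dominates RD and has a strictly higher average reward under sinusoidal payoffs. Later work studies convergence and stabilization for such higher-order rules in games [9], [10]. In this family, any nontrivial predictor at least doubles the state dimension.

This leads to a realization question: *what is the smallest order of a learner that offers a free lunch?* The results of [5], [6] do not answer it, because they fix the state to be the cumulative payoff. Memory bounds for the experts problem [11]–[13] do not answer it either. They count bits in discrete time, up to constant or logarithmic factors, and concern small regret rather than negative regret. We count real state variables and find the exact thresholds. The contributions are the following.

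- We show that every learner of order $d\le n-2$ can be made to incur regret at rate $(n-1-d)/n$ (Section IV). This rate is optimal within a factor of four (Section VI-C).
- We prove that, for a fully mixed learner of order $n-1$ with arbitrary state equation and output map, no regret forces the state to be the cumulative payoff in disguised coordinates. No free lunch exists at this order unless the learner can drop actions entirely (Section V).
- We construct two fully mixed learners of order $n$ that offer a free lunch. The first anticipates a single scalar. The second asymptotically dominates every learner whose strategy moves at bounded speed (Section VI).
- We show that a no-regret cascade of any linear time-invariant (LTI) system with any continuous static map needs $2n-2$ states to beat RD on every nontrivial sinusoid (Section VII).

## II. Preliminaries

### A. Notations

Throughout, $n\ge2$. The simplex $\Delta_n$ has vertices $e_1,\dots,e_n$, the all-ones vector is $\mathbf 1$, and $\|\cdot\|$ is the Euclidean norm. We write $H=\{v\in\mathbb R^n:\mathbf 1^\top v=0\}$. The Euclidean projections onto $H$ and $\Delta_n$ are $\Pi$ and $\Pi_{\Delta_n}$.

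A *payoff trajectory* is a bounded, piecewise continuous map $p:\mathbb R_+\to\mathbb R^n$. Its cumulative payoff is $r(t)=\int_0^tp$.

### B. Learners and Their Order

**Definition 1.** A *learner of order $d$* is a system
$$\dot\xi=f(\xi,p),\qquad x=c(\xi),\qquad \xi(0)=\xi_0,$$
on an open set $\Xi\subseteq\mathbb R^d$, where $f:\Xi\times\mathbb R^n\to\mathbb R^d$ and $c:\Xi\to\Delta_n$ are continuous and the following hold.

- (A1) On compact subsets of $\Xi\times\mathbb R^n$, $f$ is Lipschitz in $\xi$.
- (A2) For all $M,T>0$, the solutions driven by payoffs bounded by $M$ exist on $[0,T]$ and remain in a common compact subset of $\Xi$.

The learner is *fully mixed* if $c(\Xi)\subseteq\operatorname{Int}(\Delta_n)$. The set of states reachable from $\xi_0$ is denoted by $\mathcal R$.

Thus a fully mixed learner is a nonlinear system followed by the softmax mapping. There is no feedthrough from $p$ to $x$, and a clock counts as a state.

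RD, exponential RD (Ex-RD) [14], and the BNN, Smith and target projection (TP) dynamics are fully mixed learners of order $n-1$. For the first two, the score is taken in $H$. For the others, the state is $x\in\operatorname{Int}(\Delta_n)$. Anticipatory RD has order $2n-2$.

### C. Regret and Dominance

The regret at time $T$ is
$$R_T=\max_i\int_0^Tp^\top(e_i-x)\,dt .$$
A learner is *no-regret* if $\limsup_{T\to\infty}R_T/T\le0$ for every payoff trajectory. No uniformity in $p$ is required. Payoffs in [1] are continuously differentiable, but any regret bound depending only on $T$ and $\sup\|p\|$ extends to our class by approximation.

Following [1], one learner *uniformly dominates* another if its cumulative reward $\int_0^Tp^\top x\,dt$ is at least as large for all $p$ and $T$. It *asymptotically dominates* the other if the lower limit of its average reward is at least as large for all $p$.

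### D. Properties of the Softmax Mapping

Let
$$L(z)=\log\Big(\frac1n\sum_ie^{z_i}\Big),\qquad \sigma=\nabla L,\qquad K(u)=D_{\rm KL}(u\,\|\,\mathbf 1/n)\in[0,\log n].$$
The softmax mapping $\sigma$ satisfies $\sigma(z)=\sigma(\Pi z)$, and $L$ is strictly convex on $H$. The Gibbs variational formula states that
$$L(z)=\max_{u\in\Delta_n}\{u^\top z-K(u)\},\tag{1}$$
with the maximum attained at $u=\sigma(z)$.

RD is the learner $\dot z=\Pi p$, $z(0)=0$, $x=\sigma(z)$. Its cumulative reward is $L(r(T))$, so its regret always lies in $[0,\log n]$.

## III. Motivation

**Example 1** ([1]). Under $p=(\sin t,-\sin t)$, the BNN, Smith and TP dynamics have positive average reward, while RD has average reward zero. Under $p=(\sin t,0.5)$, all three fall below the average reward $0.5$ of RD.

These rules have the same order as RD, and each pays for its gain in one environment with a loss in another. Anticipatory RD avoids the loss but has twice the order.

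**Definition 2.** A learner *beats RD on $p$* if $\limsup_{T\to\infty}R_T/T<0$ under $p$. It *offers a free lunch* if it is no-regret and beats RD on some payoff trajectory.

Since the regret of RD is bounded above and below, such a learner is never worse than RD in average reward and is sometimes strictly better. We now determine the orders at which this is possible.

## IV. Fewer Than $n-1$ States: Linear Regret

### A. Payoffs That the State Cannot Record

If different payoff signals move the state in the same way, the environment can choose among them without the learner noticing. The next lemma turns this freedom into linear regret.

**Lemma 1.** Fix an integer $N\ge1$ and $\delta,\beta>0$. Suppose that for each $\xi\in\mathcal R$ there are $q_1,\dots,q_N\in[-1,1]^n$ and $a\in[-1,1]^N$ such that

1. $\Pi\sum_kq_k=0$ and $N+|\sum_ka_k|\le\beta$;
2. $\sum_ka_kf(\xi,q_k)=0$;
3. the vector $v=\sum_ka_kq_k$ satisfies $\frac1n\sum_i|v_i-v^\top c(\xi)|\ge\delta$.

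Then some piecewise constant payoff with values in $[-1,1]^n$ gives $\limsup_{T\to\infty}R_T/T\ge\delta/\beta$.

*Proof.* Fix $\bar\xi_0\in\mathcal R$, a number $S>0$ and an integer $J$, and put $h=S/J$. We construct $n+1$ runs from $\bar\xi_0$, each with rounds $j=0,\dots,J-1$.

The *reference run* starts round $j$ at a state $\bar\xi_j\in\mathcal R$. Take the data $q_k,a,v$ associated with $\bar\xi_j$, and apply $q_1,\dots,q_N$ in turn, each for time $h$. This defines $\bar\xi_{j+1}$.

For each action $i$, *run $i$* applies the same vectors in round $j$, but for times $h(1+\varepsilon_{ij}a_k)\ge0$. Here $\varepsilon_{ij}\in\{\pm1\}$ is the sign of $v_i-v^\top c(\bar\xi_j)$. Let $\xi^i_j$ be the state of run $i$ at the start of round $j$.

Every run lasts at most $\beta S$. By (A2), all runs remain in a compact set independent of $J$, so the estimates below are uniform in $i$ and $j$. By (A1) and condition 2,
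$$\begin{aligned}
\bar\xi_{j+1}&=\bar\xi_j+h\sum_k(1+\varepsilon_{ij}a_k)f(\bar\xi_j,q_k)+O(h^2),\\
\xi^i_{j+1}&=\xi^i_j+h\sum_k(1+\varepsilon_{ij}a_k)f(\xi^i_j,q_k)+O(h^2).
\end{aligned}$$
Hence $\eta_j=\|\xi^i_j-\bar\xi_j\|$ satisfies $\eta_0=0$ and $\eta_{j+1}\le(1+Ch)\eta_j+Ch^2$. It follows that $\eta_j=O(h)$.

By condition 1 and uniform continuity of $c$ on compact sets, the regret of run $i$ against action $i$ in round $j$ is
$$h\sum_k(1+\varepsilon_{ij}a_k)\,q_k^\top\big(e_i-c(\bar\xi_j)\big)+o(h)=h\,|v_i-v^\top c(\bar\xi_j)|+o(h).$$
Sum over $j$, average over $i$, and use condition 3. For large $J$, some run $i$ has regret at least $\delta S-1$ against action $i$.

Now concatenate such runs. If the first $\ell-1$ runs end at time $T_{\ell-1}$, construct the next from the current state with $S=S_\ell=\ell(T_{\ell-1}+1)$. Then
$$R_{T_\ell}\ge\delta S_\ell-1-2T_{\ell-1},\qquad T_\ell\le T_{\ell-1}+\beta S_\ell .$$
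Since $R_T\le2T$, we have $T_\ell\to\infty$, and the claim follows. ∎

### B. The Lower Bound

**Theorem 1.** For every learner of order $d\le n-2$, there is a payoff trajectory with values in $[-1,1]^n$ such that
$$\limsup_{T\to\infty}\frac{R_T}{T}\ge\frac{n-1-d}{n}.$$

*Proof.* We use the parametrization from Pinkus's proof of the Hobby–Rice theorem [15]. For a unit vector $s\in\mathbb R^{d+2}$, cut $[0,n]$ into consecutive intervals of lengths $ns_1^2,\dots,ns_{d+2}^2$. Let $\phi_s$ equal $\operatorname{sign}(s_k)$ on the $k$th interval, and let $q(s)\in[-1,1]^n$ have $i$th coordinate $\int_{i-1}^i\phi_s$.

The map $q$ is continuous and odd. There are at most $d+1$ cuts, so at least $n-1-d$ coordinates of $q(s)$ equal $\pm1$.

Fix $\xi\in\mathcal R$. By the Borsuk–Ulam theorem, the continuous odd map
$$s\mapsto\big(f(\xi,q(s))-f(\xi,-q(s)),\ q(s)^\top c(\xi)\big)\in\mathbb R^{d+1}$$
has a zero $s$. The vectors $q_1=q(s)$, $q_2=-q(s)$ and the weights $a=(1,-1)$ satisfy Lemma 1 with $\beta=2$ and $\delta=2(n-1-d)/n$. ∎

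## V. Exactly $n-1$ States: No Free Lunch

### A. Rigidity at the Minimal Order

By Theorem 1, RD has the smallest order compatible with no regret. We show that at this order the regret guarantee uses up the whole state. The second tool needed is the following.

**Lemma 2.** Suppose a learner is no-regret. If a payoff on $[0,T]$ steers a reachable state back to itself, then $\int_0^Tp^\top(e_i-x)\,dt\le0$ for every $i$.

*Proof.* Otherwise, reaching that state and repeating the payoff forever gives linear regret. ∎

We also use the elementary implication
$$x\in\operatorname{Int}(\Delta_n)\ \text{ and }\ v_i\le v^\top x\ \text{ for all } i\quad\Longrightarrow\quad\Pi v=0.\tag{2}$$

**Theorem 2.** A fully mixed learner of order $n-1$ is no-regret if and only if there is $F\in C^1(\mathbb R^n)$, with $F(0)=0$ and $\max_ir_i-F(r)=o(\|r\|)$ as $\|r\|\to\infty$, such that
$$x(t)=\nabla F(r(t))\tag{3}$$
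for every payoff trajectory. In that case $\xi(t)=Y(\Pi r(t))$ for a $C^1$ diffeomorphism $Y:H\to\mathcal R$, and
$$R_T\ge0\qquad\text{for all } p \text{ and } T.$$
In particular, no fully mixed learner of order $n-1$ offers a free lunch.

*Proof.* If (3) holds, then $R_T=\max_ir_i(T)-F(r(T))=o(T)$. For the converse, assume the learner is no-regret.

Call $\xi$ *steerable* if every vector in $\mathbb R^{n-1}$ is a nonnegative combination of $f(\xi,e_1),\dots,f(\xi,e_n)$. Equivalently, $\max_kw^\top f(\xi,e_k)>0$ for every unit vector $w$. Steerability is therefore an open condition.

*Step 1: Some reachable state is steerable.* The $n$ vectors $f(\xi,e_k)\in\mathbb R^{n-1}$ always satisfy a nontrivial relation $\sum_ka_kf(\xi,e_k)=0$.

If $\xi$ is not steerable, the relation can be chosen with $\min_ka_k\le0\le\max_ka_k$. Indeed, if the space of relations has dimension at least two, it contains a nonzero vector with a zero entry. If it has dimension one, the vectors span $\mathbb R^{n-1}$, and a strictly positive relation would make $\xi$ steerable.

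Normalize so that $\max_k|a_k|=1$. Then
$$\sum_i|a_i-a^\top c(\xi)|\ge\max_ka_k-\min_ka_k\ge1 .$$
If no reachable state were steerable, Lemma 1 would apply with $q_k=e_k$, $\delta=1/n$ and $\beta=2n$, contradicting no regret.

*Step 2: Local steering.* Let $\xi^*$ be steerable. We claim that any $\xi$ near $\xi^*$ can be steered to any $\xi'$ near $\xi^*$ in time $O(\|\xi'-\xi\|)$. This is Petrov's controllability criterion [16], and we include a proof that uses finitely many switches.

Represent each signed coordinate vector as a nonnegative combination of the $f(\xi^*,e_k)$, and split $w\in\mathbb R^{n-1}$ into its positive and negative parts. This gives continuous functions $t_k(w)\ge0$ with
$$\sum_kt_k(w)f(\xi^*,e_k)=w,\qquad\sum_kt_k(w)\le C\|w\|.$$
Let $\Phi(\xi,w)$ be the state reached from $\xi$ by applying each $e_k$ in turn for time $t_k(w)$. By (A1), for $\xi$ near $\xi^*$ and small $w$,
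$$\|\Phi(\xi,w)-\xi-w\|\le C'\|w\|\big(\|\xi-\xi^*\|+\|w\|\big)\le\tfrac12\|w\| .$$
The continuous map $w\mapsto w+\xi'-\Phi(\xi,w)$ therefore sends the closed ball of radius $2\|\xi'-\xi\|$ about $0$ into itself. A Brouwer fixed point satisfies $\Phi(\xi,w)=\xi'$, which proves the claim.

*Step 3: Linearity in the payoff.* Let $\xi^*\in\mathcal R$ be steerable. We show that, for any finite family $q_k\in\mathbb R^n$ and any real $b_k$,
$$\sum_kb_kf(\xi^*,q_k)=0\quad\Longrightarrow\quad\Pi\sum_kb_kq_k=0.\tag{4}$$

First let all $b_k\ge0$, and put $v=\sum_kb_kq_k$. From $\xi^*$, apply each $q_k$ for time $hb_k$. The state ends within $O(h^2)$ of $\xi^*$, and Step 2 returns it to $\xi^*$ in time $O(h^2)$. Lemma 2 gives
$$h\big(v_i-v^\top c(\xi^*)\big)+o(h)\le0\qquad\text{for all } i.$$
Letting $h\to0$ and using (2) gives $\Pi v=0$.

For general signs, note that $-f(\xi^*,q_k)$ is a nonnegative combination of the $f(\xi^*,e_j)$. Each $q_k$ thus occurs with coefficient one in some nonnegative relation. Adding multiples of these relations shows that every relation is a difference of two nonnegative ones, and (4) follows.

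By (4), there is a linear map $G(\xi^*):\mathbb R^{n-1}\to H$ with $G(\xi^*)f(\xi^*,p)=\Pi p$ for all $p$. It is onto, and $\dim H=n-1$, so it is invertible. Hence
$$f(\xi^*,p)=G(\xi^*)^{-1}\Pi p.\tag{5}$$

*Step 4: Every reachable state is steerable.* Let $\mathcal S$ be the set of reachable steerable states. It is nonempty by Step 1 and open in $\Xi$ by Step 2.

Suppose $\xi\in\mathcal R$ is a limit of points of $\mathcal S$. By (5) and continuity, $f(\xi,\cdot)$ is linear and vanishes on $\mathbf 1$. If $f(\xi,v)=0$ with $v\in H$, the constant payoff $v$ holds the state at $\xi$, so Lemma 2 and (2) give $v=0$. Thus $f(\xi,\cdot):H\to\mathbb R^{n-1}$ is an isomorphism. The vectors $\Pi e_k$ positively span $H$, so $\xi\in\mathcal S$.

The set $\mathcal R$ is connected, since each of its points is joined to $\xi_0$ by a trajectory. Therefore $\mathcal S=\mathcal R$. In particular, $\mathcal R$ is open, and (5) holds on $\mathcal R$ with $G$ continuous.

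*Step 5: Potentials.* By (5), every piecewise $C^1$ path $\gamma$ in $\mathcal R$ is the trajectory produced by $p=G(\gamma)\dot\gamma$. Applying Lemma 2 to a closed path and to its reverse gives
$$\oint\big(e_i-c(\xi)\big)^\top G(\xi)\,d\xi=0 .$$
Hence there are $W_i\in C^1(\mathcal R)$ with $W_i(\xi_0)=0$ and $dW_i=(e_i-c)^\top G\,d\xi$. Put $Z=\Pi W$ and $U=-\frac1n\mathbf 1^\top W$. Then
$$dZ=G\,d\xi,\qquad dU=c^\top G\,d\xi .$$
So $Z:\mathcal R\to H$ is a local $C^1$ diffeomorphism, and $Z(\xi(t))=\Pi r(t)$ along every trajectory.

*Step 6: Global coordinates.* For $z\in H$, let $Y(z)$ be the state at time $1$ under the constant payoff $z$. Then $Y$ is continuous and $Z\circ Y$ is the identity.

The set $\{\xi\in\mathcal R:Y(Z(\xi))=\xi\}$ contains $Y(H)$ and is closed in $\mathcal R$. It is also open. Near any of its points, $\xi$ and $Y(Z(\xi))$ are close and have the same image under the locally injective map $Z$. The set therefore equals $\mathcal R$, and $Y=Z^{-1}$.

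Define $F(r)=U(Y(\Pi r))+\frac1n\mathbf 1^\top r$. Then $F(0)=0$ and $\nabla F(r)=c(Y(\Pi r))$, which is (3). Since $\nabla F\in\Delta_n$,
$$F(r)=\int_0^1r^\top\nabla F(sr)\,ds\le\max_ir_i ,$$
so $R_T\ge0$. Finally, no regret under the constant payoff $v$ gives $F(Tv)/T\to\max_iv_i$. Because $F$ is $1$-Lipschitz, the convergence is uniform over unit vectors $v$. This is the stated growth condition. ∎

Theorem 2 shows that the pattern in Example 1 is unavoidable.

**Corollary 1.** If a fully mixed learner of order $n-1$ earns more than the best fixed action for even one payoff trajectory and one horizon, then $\limsup_{T\to\infty}R_T/T>0$ for some payoff trajectory.

### B. The Role of Full Mixing

Full mixing entered only through (2), and it cannot be removed. The following anti-windup form of projected gradient ascent [17] gains reward by saturating at the boundary of the simplex.

**Proposition 1.** The learner of order $n-1$ on $\mathbf 1/n+H$ given by
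$$\dot\xi=\Pi p-(\xi-x),\qquad x=\Pi_{\Delta_n}(\xi),\qquad\xi(0)=\mathbf 1/n,$$
uniformly dominates RD and offers a free lunch.

*Proof.* For $u\in\Delta_n$, let $V_u=\frac12\|\xi-u\|^2-\frac12\|\xi-x\|^2\ge0$. Its gradient is $x-u$, and the projection satisfies $(x-u)^\top(\xi-x)\ge0$. Hence $\dot V_u\le p^\top(x-u)$.

By Pinsker's inequality, $V_u(0)\le K(u)$. The cumulative reward is thus at least $u^\top r(T)-K(u)$ for every $u$, and (1) gives uniform dominance.

Now let $p$ alternate between $e_1$ and $e_2$ every $12$ time units. Since
$$\frac{d}{dt}\tfrac12\|\xi-x\|^2\le\|\xi-x\|-\|\xi-x\|^2,$$
we have $\|\xi-x\|\le1$ and $V_u\le\frac12(1+\sqrt2)^2<3$. Taking $u=p$ on each phase shows that the phase earns at least $9$. The average reward is therefore at least $3/4$ in the limit, while the best fixed action earns $1/2$. ∎

## VI. A Free Lunch With $n$ States

### A. Anticipating a Single Scalar

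Consider the concentration index
$$\psi(z)=\tfrac12L(2z)-L(z)=\tfrac12\log\big(n\|\sigma(z)\|^2\big)\in\big[0,\tfrac12\log n\big].$$
We low-pass filter this one scalar, and use the resulting trend to mix two learning rates:
$$\begin{aligned}
\dot z&=\Pi p,&\dot\theta&=y:=\psi(z)-\theta,\\
x&=(1-\alpha)\,\sigma(z)+\alpha\,\sigma(2z),\qquad&\alpha&=\tfrac12(1+\tanh y),
\end{aligned}\tag{6}$$
with $z(0)=0$ and $\theta(0)=0$. This is a fully mixed learner of order $n$. Its extra state is bounded, and $\|\dot x\|\le C_n(1+\|p\|)$.

Call a periodic payoff *contested* if two of the actions with the highest mean payoff satisfy $r_i\not\equiv r_j$. Call a sinusoid $\bar p\sin\omega t+\bar q\cos\omega t$, $\omega>0$, *nontrivial* if $(\Pi\bar p,\Pi\bar q)\ne(0,0)$. Every nontrivial sinusoid is contested.

**Theorem 3.** The learner (6) uniformly dominates RD and beats RD on every contested periodic payoff.

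*Proof.* Since $\nabla\psi(z)=\sigma(2z)-\sigma(z)$ and $\dot\psi=\dot y+y$,
$$p^\top\big(x-\sigma(z)\big)=\alpha\dot\psi=\tfrac12\dot\psi+\tfrac12(\dot y+y)\tanh y .$$
The cumulative reward gap over RD is therefore
$$\tfrac12\psi(z(T))+\tfrac12\log\cosh y(T)+\tfrac12\int_0^Ty\tanh y\,dt.\tag{7}$$
All three terms are nonnegative, which proves uniform dominance.

Let $p$ be contested, and let $I$ be the set of actions with the highest mean. Let $\tilde x(t)$ be the softmax of $(r_i(t))_{i\in I}$, extended by zeros outside $I$. Then $\tilde x$ is periodic and $\sigma(z(t))-\tilde x(t)\to0$. Hence $\psi(z(t))-\tilde\psi(t)\to0$, where $\tilde\psi=\frac12\log(n\|\tilde x\|^2)$.

The vector $\tilde x$ is uniform on $I$ at time $0$, but not at all times. The uniform distribution is the unique distribution on $I$ of smallest norm, so $\tilde\psi$ is not constant.

By stability of the filter, $\theta-\tilde\theta\to0$, where $\tilde\theta$ is the periodic solution of $\dot{\tilde\theta}=\tilde\psi-\tilde\theta=:\tilde y$. If $\tilde y$ vanished identically, then $\tilde\theta$ and $\tilde\psi$ would be constant. So $\tilde y\tanh\tilde y$ has positive mean, and (7) grows linearly. ∎

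**Remark 1.** On a periodic payoff that is not contested, no predictive RD of [1] with a stable predictor beats RD. Its prediction is bounded, so its weight outside $I$ decays exponentially, and the actions in $I$ have the same payoff almost everywhere. Thus (6) beats RD on every periodic payoff on which any such rule does.

### B. Scheduled Exponential Replicator Dynamics

If the gain may grow, the extra state can serve as a clock. Consider the fully mixed learner of order $n$
$$\dot\tau=1,\qquad\dot\zeta=2\tau^3\,\Pi p-\tau\zeta,\qquad x=\sigma(\zeta),\tag{8}$$
with $\tau(0)=1$ and $\zeta(0)=0\in H$. Its analysis combines the variable-rate argument of [3] with a moving comparator, as in [17].

**Theorem 4.** Let $\|p\|\le M$. For every locally Lipschitz $u:\mathbb R_+\to\Delta_n$, the learner (8) satisfies
$$\int_0^Tp^\top(u-x)\,dt\le\sup_tK(u(t))+M\int_0^T\frac{\|\dot u\|}{1+t}\,dt.\tag{9}$$
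Consequently:

1. It uniformly dominates RD.
2. It asymptotically dominates every learner whose strategy is Lipschitz in time under bounded payoffs. This includes BNN, Smith, TP, Ex-RD and every predictive RD with a stable, strictly proper predictor.
3. If $p$ is uniformly continuous, then $\frac1T\int_0^T(\max_ip_i-p^\top x)\,dt\to0$.

*Proof.* From $\frac{d}{dt}\|\zeta\|\le\tau(2M\tau^2-\|\zeta\|)$ we get $\|\zeta\|\le2M\tau^2$.

Put $\kappa=\sup_tK(u(t))$ and $D=L(\zeta)-u^\top\zeta+\kappa$. By (1), $D\ge0$ and $(u-x)^\top\zeta\le K(u)-K(x)\le\kappa$. Also $D(0)=\kappa$ and $\dot D=(x-u)^\top\dot\zeta-\dot u^\top\zeta$. Therefore
$$p^\top(u-x)=\frac{(\dot\zeta+\tau\zeta)^\top(u-x)}{2\tau^3}\le-\frac{\dot D}{2\tau^3}+\frac{M\|\dot u\|}{\tau}+\frac{\kappa}{2\tau^2}.$$
Integration by parts bounds the integral of the first term by $\kappa/2$. The last term also contributes at most $\kappa/2$. This proves (9).

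For claim 1, take $u$ constant and use (1). For claim 2, take $u$ to be the other learner's strategy, so that the right side of (9) is $O(\log T)$.

For claim 3, choose a Lipschitz $\tilde p$ whose coordinates are uniformly within $\epsilon$ of those of $p$, and take $u=\sigma(\tilde p/\epsilon)$. By (1), $p^\top u\ge\max_ip_i-\epsilon(2+\log n)$. Apply (9), divide by $T$, and let $T\to\infty$ and then $\epsilon\to0$. ∎

### C. Sharpness of the Lower Bound

The same learner shows that Theorem 1 has the correct dependence on $n$ and $d$.

**Corollary 2.** For $1\le d\le n-2$, let $\rho(n,d)$ be the infimum, over learners of order $d$, of the worst-case value of $\limsup R_T/T$ for payoffs in $[-1,1]^n$. Then
$$\frac{n-1-d}{n}\le\rho(n,d)\le\frac{2(n-d)}{n}\le\frac{4(n-1-d)}{n}.$$

*Proof.* The lower bound is Theorem 1. For the upper bound, we follow $d$ actions at a time in rotation.

For $k=0,1,\dots$, let $E(t)\in\mathbb R^{n\times d}$ have columns $e_{k+1},\dots,e_{k+d}$, with indices modulo $n$, on $[k,k+1-2^{-k-1}]$. Interpolate linearly across the gaps. Run (8) with $d$ actions and payoff $E^\top p$, and play $x=E\sigma(\zeta)$. Since $t=\tau-1$, this learner has order $d$.

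Fix an action $i$. On each of the intervals above, let $u$ be the vertex of $\Delta_d$ selecting the column $e_i$ when it is present, and any vertex otherwise. Interpolate $u$ linearly across the gaps. The right side of (9) is then $O(\log T)$. Moreover, $Eu=e_i$ on $[0,T]$ outside a set of measure $(n-d)T/n+O(1)$. Hence $R_T\le2(n-d)T/n+O(\log T)$. ∎

## VII. Minimality of Anticipatory RD Among LTI Cascades

The state equations (6) and (8) are nonlinear. We now return to the cascade architecture of [1], allowing a nondiagonal LTI block and any continuous output map:
$$\dot\xi=A\xi+Bp,\qquad\xi(0)=0\in\mathbb R^d,\qquad x=c(\xi).\tag{10}$$

**Theorem 5.** If (10) is no-regret, there is a subspace $H_0\subseteq H$ with $\dim H_0\ge2n-2-d$ such that $R_T\ge0$ for all $T$ and every payoff $p(t)=\phi(t)v$ with $v\in H_0$ and $\phi$ scalar.

The smallest order of a no-regret cascade (10) that beats RD on every nontrivial sinusoid is exactly $2n-2$, and anticipatory RD attains it.

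*Proof.* The reachable set $\mathcal R$ is an $A$-invariant subspace containing the range of $B$. We first show that it contains $n-1$ integrators, in the spirit of the internal model principle [18].

Suppose $A\xi+Bv=0$ with $\xi\in\mathcal R$ and $v\in H$. For each real $\epsilon$, the payoff $\epsilon v$ holds the state at $\epsilon\xi$. Lemma 2 gives $\epsilon\big(v_i-v^\top c(\epsilon\xi)\big)\le0$. Letting $\epsilon\to0$ from both sides yields $v_i=v^\top c(0)$ for all $i$, so $v=0$.

Thus $BH$ has dimension $n-1$ and meets $A\mathcal R$ only at $0$. Both lie in $\mathcal R$, so $\dim A\mathcal R\le d-(n-1)$. The subspace $H_0=\{v\in H:ABv=0\}$ therefore has dimension at least $2n-2-d$.

For $p=\phi v$ with $v\in H_0$, put $s(t)=\int_0^t\phi$. Then $\xi=sBv$ and $r=sv$, so
$$\int_0^Tp^\top x\,dt=\int_0^1r(T)^\top c\big(\lambda s(T)Bv\big)\,d\lambda\le\max_ir_i(T).$$
If $d<2n-2$, the learner thus fails to beat RD on $v\sin t$ for some nonzero $v\in H$.

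That anticipatory RD has the required properties is a result of [1]. We verify it directly for unit parameters, where
$$\dot z=\Pi p,\qquad\dot m=\Pi p-m,\qquad x=\sigma(z+m),\qquad z(0)=m(0)=0 .$$
The function $V=\frac12L(z+m)+\frac12L(z-m)-L(z)$ is nonnegative by convexity, and it vanishes initially. Differentiation gives
$$p^\top\big(x-\sigma(z)\big)=\dot V+\tfrac12m^\top\big(\sigma(z+m)-\sigma(z-m)\big).$$
The last term is positive unless $m=0$, which proves uniform dominance and hence no regret. Under a nontrivial sinusoid, $z$ is periodic and $m$ approaches a nonzero sinusoid of the same period, so the last term has a positive long-run average. ∎

## VIII. Conclusion and Future Work

This paper determined the number of states that a free lunch requires. No regret needs $n-1$ states, and each missing state costs a regret rate of order $1/n$. A fully mixed no-regret learner of order $n-1$ must store the cumulative payoff and nothing else, so it never outperforms the best fixed action. The minimal order of a free lunch is therefore $n$ for fully mixed learners, and $n-1$ for learners that may drop actions. To beat RD on every nontrivial sinusoid, a fully mixed no-regret learner needs exactly $n$ states in general and exactly $2n-2$ if its state equation is linear.

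Two questions remain open. The first is the exact value of $\rho(n,d)$. The second concerns the size of the gain. The analysis of (6) guarantees a positive gain on contested payoffs, while (8) attains the largest possible reward only by letting its gain grow without bound. It would be useful to know how the achievable reward depends on the order between $n$ and $2n-2$ when the gain is bounded or the payoffs are observed with noise.
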